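\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Radner Equilibria with Unbounded Portfolios and Nonsmooth Preferences: Generic Existence Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markets with unrestricted short sales lead to quasi-variational inequalities with unbounded constraint maps. If the assets pay in goods, an equilibrium may fail to exist, and the Duffie--Shafer theorem, which gives existence for generic data, requires smooth preferences. We prove generic existence theorems for nonsmooth preferences. For strictly concave expected utilities, only one of which is required to be differentiable and to satisfy a boundary condition, a Radner equilibrium exists on an open dense set of endowments and asset structures, for any number of assets. Open dense existence also holds for arbitrary continuous, monotone, strictly convex preferences, provided the weights of one additional CES consumer are among the parameters. If there is one asset, or one missing asset, then continuity, monotonicity and quasiconcavity suffice, and existence is generic in the asset structure for every endowment. The proofs replace Sard's theorem by two projection arguments.
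\end{abstract}

\section{Introduction}

Many market equilibrium problems can be written as a quasi-variational inequality of the following form:
\begin{align}
&\text{find }(\bar p,\bar y)\in P\times M(\bar p)\text{ and }\bar y^*\in G(\bar y)\text{ such that}\nonumber\\
&\langle g(\bar y),p-\bar p\rangle+\langle \bar y^*,y-\bar y\rangle\ge 0\quad\text{for all }(p,y)\in P\times M(\bar p).\tag{A}\label{eqA}
\end{align}
Here $P$ is a set of prices, $M(p)$ is the product of the budget sets, $G$ describes the preferences and $g$ is the excess supply. An advantage of this form is that it does not require differentiable utility functions. Aussel et al.\ \cite{ADMS} solved (\ref{eqA}) for bounded constraint maps, with the aim of finding equilibria of Radner's sequential market \cite{radner}. Sultana--Valecha \cite{SV} admitted unbounded constraint maps under a coercivity condition that is uniform in $p$, and treated a pure exchange economy with short sales and quasiconcave utilities.

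It is natural to ask whether boundedness can also be removed from the sequential market which motivated (\ref{eqA}). Suppose that there are $S$ future states and $J$ real assets, that is, assets which deliver bundles of goods. Their $S\times J$ payoff matrix $V(p,A)$ depends on the spot prices $p$ and on the array $A$ of promised bundles. Near a price at which this matrix loses rank, a bounded transfer of income may require an arbitrarily large portfolio. Hart \cite{hart} showed that an equilibrium can then fail to exist. Hence no coercivity argument covers all such markets, and the appropriate goal is existence for generic data.

For smooth preferences this goal was reached by Duffie--Shafer \cite{DS}; see also \cite{HLM,HMM,GS}. One first finds a pseudo-equilibrium, in which the span of $V(p,A)$ is replaced by a $J$-dimensional subspace containing it. A transversality argument then shows that, for almost all endowments and assets, every pseudo-equilibrium has full rank and is therefore an equilibrium. The first step needs no smoothness, and Bich--Cornet \cite{BC} carried it out even for non-ordered preferences. It yields at once a dense set of asset structures having an equilibrium. A dense set may, however, be both meagre and null. The second step rests on Sard's theorem, which is unavailable when demand is merely continuous or multi-valued. For nominal and num\'eraire assets the rank problem does not arise \cite{cass,GP}. For real assets with $J<S$, we know of no generic existence theorem for general nonsmooth preferences.

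In this article we prove the following. All utility functions are continuous and strictly increasing, and all endowments are strictly positive.
\begin{itemize}
\item[-] Suppose the utilities are strictly concave and additive over states, and one of them is differentiable and satisfies a boundary condition. Then, for every $J$, an equilibrium exists on an open dense set of endowments and asset structures (Theorem \ref{thmEU}). No second derivatives are assumed, and the other utilities may have dense sets of kinks.
\item[-] Suppose one consumer has a CES utility, while the others have arbitrary strictly quasiconcave utilities and fixed endowments. Then, for every $J$, an equilibrium exists on an open dense set of asset structures and characteristics of the CES consumer (Theorem \ref{thmCES}).
\item[-] Suppose the utilities are only quasiconcave, and fix any endowments. Then an equilibrium exists for almost every asset structure if $J=1$, and on an open dense set of asset structures if $J=S-1$ (Theorem \ref{thmQC}).
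\end{itemize}
We do not try to exclude rank-deficient pseudo-equilibria, which can be present for an open set of assets (Example \ref{exkink}). We show that one of full rank exists as well. The main tool is Theorem \ref{thmopen}. It says that a system of affine equations with independent coefficients is solvable for an open set of coefficients as soon as some nonlinear system, with the same variables in each equation, has a stable zero. We may therefore replace the true incomes and payoffs by nonlinear functions of the spot prices, chosen so that the modified economy is easy to solve.

Section \ref{prelim} collects the tools that we quote. Subsection \ref{reform} describes the market and reduces it to a variational inequality, and Subsections \ref{openres} and \ref{alt} contain two abstract existence results. Section \ref{appl} applies them to expected utilities and to quasiconcave utilities.

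\section{Preliminaries}\label{prelim}

We write $\R^n_+$ and $\R^n_{++}$ for the non-negative and the strictly positive vectors, $\mathbf 1$ for the vector of ones, and $|E|$ for the Lebesgue measure of a set $E$. The column space of a matrix $W$ is $\spn W$, and $W_s$ is its $s$-th row. The Grassmannian of $J$-dimensional subspaces of $\R^S$ is denoted by $\mathcal G$. A vector $g$ is a supergradient of $v:\R^\ell_+\to\R$ at $x$ if $v(y)\le v(x)+\langle g,y-x\rangle$ for all $y\in\R^\ell_+$.

Besides the theorems of Baire, Berge, Tietze and Kuhn--Tucker, we use the following two results.

\begin{theorem}\cite{HLM,HMM}\label{thmHLM}
Let $P$ be a non-empty convex compact subset of $\R^n$, and let $\Phi:P\times\mathcal G\to P$ and $\Psi:P\times\mathcal G\to\R^{S\times J}$ be continuous. Then there is $(p,L)$ with $\Phi(p,L)=p$ and $\spn\Psi(p,L)\subseteq L$.
\end{theorem}

\begin{theorem}\cite{cellina}\label{thmCel}
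Let $X$ be a compact metric space and let $T:X\rightrightarrows\R^n$ be upper semi-continuous with non-empty convex compact values. Then every neighbourhood of the graph of $T$ contains the graph of a continuous function on $X$.
\end{theorem}

\begin{definition}
A continuous map $\phi:X\to\R^k$ on a compact metric space has a \emph{stable zero} if every continuous map $X\to\R^k$ that is uniformly close enough to $\phi$ vanishes somewhere.
\end{definition}

The next lemma is a standard criterion of Poincar\'e--Miranda type.

\begin{lemma}\label{lemMir}
Let $D=D_1\times\dots\times D_m$ be a product of closed Euclidean balls centred at $0$. Let $\Phi=(\Phi_1,\dots,\Phi_m)$ be continuous on $D$, with $\langle\Phi_a(y),y_a\rangle>0$ whenever $y_a\in\partial D_a$. Then
\begin{itemize}
\item[(a)] $\Phi$ has a stable zero;
\item[(b)] if $m\ge2$, the restriction of $(\Phi_2,\dots,\Phi_m)$ to $\Phi_1^{-1}(0)$ has a stable zero.
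\end{itemize}
\end{lemma}
\begin{proof}
A continuous map $\Psi$ close to $\Phi$ satisfies the same strict inequalities. By the Hartman--Stampacchia theorem \cite{HS}, there is $\bar y\in D$ with $\langle\Psi(\bar y),y-\bar y\rangle\ge0$ for all $y\in D$. Taking for $y$ the point $\bar y$ with its $a$-th block replaced by $0$, we get $\langle\Psi_a(\bar y),\bar y_a\rangle\le0$. Thus $\bar y$ is interior and $\Psi(\bar y)=0$. For (b), extend a small perturbation from $\Phi_1^{-1}(0)$ to $D$ by Tietze's theorem, leave $\Phi_1$ unchanged and apply (a).
\end{proof}

\section{Existence Results}

\subsection{Variational Inequality Reformulation of the Sequential Market}\label{reform}

There are $I\ge2$ consumers, a present date $s=0$ and future states $s=1,\dots,S$. At each $s$, there are $\ell\ge2$ goods. Put $n=\ell(S+1)$ and write $x=(x_0,\dots,x_S)\in\R^n$ with $x_s\in\R^\ell$. Consumer $i$ has an endowment $e_i\in\R^n_{++}$ and a utility function satisfying:
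\begin{itemize}
\item[(U)] $u_i:\R^n_+\to\R$ is continuous, quasiconcave and strictly increasing in each coordinate.
\end{itemize}
There are $J$ assets, where $1\le J\le S$, and asset $j$ delivers $A_{sj}\in\R^\ell$ in state $s\ge1$. Thus $A\in\mathcal A=(\R^\ell)^{SJ}$, and the payoff matrix has entries $V(p,A)_{sj}=\langle p_s,A_{sj}\rangle$. Given spot prices $p\in\R^n_{++}$ and asset prices $q\in\R^J$, the constraint set $M_i(p,q)$ consists of all $(x,\theta)\in\R^n_+\times\R^J$ with
\[
\langle p_0,x_0-e_{i0}\rangle+\langle q,\theta\rangle\le0,\qquad \langle p_s,x_s-e_{is}\rangle\le V(p,A)_s\,\theta\quad(1\le s\le S).
\]

\begin{definition}
A \emph{Radner equilibrium} consists of prices $(p,q)$ and plans $(x_i,\theta_i)$ maximizing $u_i(x)$ over $M_i(p,q)$, such that $\sum_i(x_i-e_i)=0$ and $\sum_i\theta_i=0$.
\end{definition}

Following Cass \cite{cass} and Duffie--Shafer \cite{DS}, we define for $p\in\R^n_{++}$ and $L\in\mathcal G$ the sets
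\begin{align*}
B_1(p,L)&=\{x\in\R^n_+\,|\,\langle p,x-e_1\rangle\le0\},\\
B_i(p,L)&=\{x\in\R^n_+\,|\,\langle p,x-e_i\rangle\le0,\ (\langle p_s,x_s-e_{is}\rangle)_{s=1}^S\in L\}\quad(i\ge2).
\end{align*}
Let $\zeta_i(p,L)$ be the set of vectors $x-e_i$, where $x$ maximizes $u_i$ over $B_i(p,L)$. These sets do not change when $p$ is multiplied by a positive number. Put
\begin{gather*}
\zeta=\sum_i\zeta_i,\qquad \Delta=\{p\in\R^n_{++}\,|\,\langle\mathbf 1,p\rangle=1\},\\
Z(e)=\{(p,L)\in\Delta\times\mathcal G\,|\,0\in\zeta(p,L)\}.
\end{gather*}
Note that $Z(e)$ does not depend on $A$. A point of $Z(e)$ with $\spn V(p,A)\subseteq L$ is called a \emph{pseudo-equilibrium}. The following facts are essentially known \cite{DS,HLM,BC}. We include a proof under our hypotheses.

\begin{proposition}\label{proppseudo}
Assume (U). Then:
\begin{itemize}
\item[(a)] each $\zeta_i$ is upper semi-continuous with non-empty convex compact values, $\langle p,z\rangle=0$ for $z\in\zeta_i(p,L)$, and $Z(e)$ is compact;
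\item[(b)] for every continuous $\Psi:\Delta\times\mathcal G\to\R^{S\times J}$ there is $(p,L)\in Z(e)$ with $\spn\Psi(p,L)\subseteq L$;
\item[(c)] if $0\in\zeta(p,L)$ and $\spn V(p,A)=L$, then there is a Radner equilibrium with spot prices $p$;
\item[(d)] if $\spn V(p,A)\subseteq L$, then there are $A'$ arbitrarily close to $A$ with $\spn V(p,A')=L$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The map $B_i$ is closed, locally bounded and convex valued. Let $x^\circ$ be $e_i$ with its date $0$ component halved. Mixing with $x^\circ$, we approximate any point of $B_i(p,L)$ by strictly positive points $x\in B_i(p,L)$ with $\langle p,x-e_i\rangle<0$. For $(p',L')$ near $(p,L)$, a small change in the amount of the first good in the states $s\ge1$ moves such an $x$ into $B_i(p',L')$. Hence $B_i$ is lower semi-continuous, and Berge's theorem applies. Walras' law $\langle p,z\rangle=0$ holds because unspent wealth could be spent at date $0$.

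Let $K$ be the set of $p\in\Delta$ at which consumer $1$ has an optimal bundle $x$ with $\langle\mathbf 1,x\rangle\le\langle\mathbf 1,\sum_ie_i\rangle$. Suppose that $p^k\in K$ tend to $p$ and that the corresponding bundles $x^k$ tend to $x$. Then $x$ is optimal at $p$. Indeed, $\langle p,e_1\rangle>0$, so a better affordable bundle, multiplied by a number slightly less than $1$, would be affordable at $p^k$ and better than $x^k$ for large $k$. Strict monotonicity now gives $p\in\R^n_{++}$. Hence $K$ is compact, and so is the closed subset $Z(e)$ of $K\times\mathcal G$.

(b) Choose a convex compact set $P\subset\Delta$ whose interior relative to $\Delta$ contains $K$ and $\mathbf 1/n$. Apply Theorem \ref{thmHLM} with $\Phi(p,L)$ equal to the projection of $p+f(p,L)$ onto $P$, where $f$ approximates $\zeta$ as in Theorem \ref{thmCel}. In the limit we obtain $(p,L)\in P\times\mathcal G$ and $z\in\zeta(p,L)$ with $\spn\Psi(p,L)\subseteq L$ and
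\[
\langle z,p'-p\rangle\le0\quad\text{for all }p'\in P.
\]
The choice $p'=\mathbf 1/n$ gives $\langle\mathbf 1,z\rangle\le0$, so $p\in K$. Thus $p$ is interior and $z$ is a multiple of $\mathbf 1$. By Walras' law, $z=0$.

(c) Take optimal bundles $x_i$ with $\sum_i(x_i-e_i)=0$, and put $V=V(p,A)$ and $q=\sum_{s\ge1}V_s$. For $i\ge2$ choose $\theta_i$ with $(\langle p_s,x_{is}-e_{is}\rangle)_{s\ge1}=V\theta_i$. The same equality holds for $\theta_1=-\sum_{i\ge2}\theta_i$. Hence $(x_i,\theta_i)\in M_i(p,q)$ for all $i$. If $(x,\theta)\in M_i(p,q)$, then increasing $x$ until the constraints in the states $s\ge1$ bind gives a point of $B_i(p,L)$. Therefore $u_i(x)\le u_i(x_i)$.

(d) Choose $A''$ with $\spn V(p,A'')=L$. Then $A'=A+tA''$ has the required span for all but finitely many $t$.
\end{proof}

\subsection{Existence for Open Sets of Parameters}\label{openres}

Let $X$ be a metric space. For $c=1,\dots,k$, let $\pi_c:X\to\R^{m_c}$ and $w_c:X\to\R$ be continuous, where $m_c=0$ is allowed. Given \emph{intercepts} $\alpha\in\R^k$ and \emph{slopes} $\beta\in\prod_c\R^{m_c}$, consider the problem:
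\begin{equation}
\text{find }x\in X\text{ such that }w_c(x)=\alpha_c+\langle\beta_c,\pi_c(x)\rangle\text{ for }c=1,\dots,k.\tag{B}\label{eqB}
\end{equation}
We call a compact set $X'\subseteq X$ \emph{essential} if there are continuous real functions $\phi_c$ such that the map
\[
x\mapsto\big(\phi_c(\pi_c(x),w_c(x))\big)_{c=1}^k
\]
has a stable zero on $X'$. Each $\phi_c$ may involve only the variables of the $c$-th equation, but is otherwise unrestricted. By Tietze's theorem, it makes no difference whether $\phi_c$ is defined on the image of $X'$ or on all of $\R^{m_c+1}$.

The idea of the following proof comes from N\"obeling's theorem \cite{nobeling} that a $k$-dimensional compact subset of a Euclidean space has a projection onto $k$ coordinates with non-empty interior. In our setting each equation has its own family of coordinates.

\begin{theorem}\label{thmopen}
Suppose that $X$ is compact and essential, and let $O$ be any non-empty open set of slopes. Then $\R^k\times O$ contains a non-empty open set of pairs $(\alpha,\beta)$ for which (\ref{eqB}) has a solution.
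\end{theorem}
\begin{proof}
We may assume $O=\prod_cO_c$. The set $E$ of all $(\alpha,\beta)\in\R^k\times O$ for which (\ref{eqB}) is solvable is relatively closed. Suppose that it has empty interior.

Let $\mathcal T$ be the set of arrays $(\alpha_{ca},\beta_{ca})\in\R\times O_c$, indexed by $1\le c\le k$ and $0\le a\le m_c$, such that $\beta_{c0},\dots,\beta_{cm_c}$ are affinely independent for every $c$. It is a non-empty open subset of a Euclidean space. For each choice of indices $(a_1,\dots,a_k)$ and each $t\in\mathbb Q^k$, the map sending an array to
\begin{equation}\label{choice}
(\alpha_{ca_c}+t_c,\ \beta_{ca_c})_{c=1}^k
\end{equation}
is continuous and open. The preimage of $E$ under it is therefore nowhere dense. By Baire's theorem we can fix an array for which none of the points (\ref{choice}) belongs to $E$.

Put $y_c=(\pi_c,w_c)$ and $f_{ca}(\pi,w)=w-\alpha_{ca}-\langle\beta_{ca},\pi\rangle$. By affine independence, $f_c=(f_{ca})_a$ is an affine automorphism of $\R^{m_c+1}$. Let $\delta>0$ be rational. By the choice of the array, the continuous function
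\[
x\mapsto\max_c\,\min_a\,\operatorname{dist}\big(f_{ca}(y_c(x)),\delta\mathbb Z\big)
\]
has no zero on $X$. Hence it is bounded below by some $\eta\in(0,\delta/2)$.

Let $h:\R\to\R$ be the continuous function which equals $(j+\frac12)\delta$ on $[j\delta+\eta,(j+1)\delta-\eta]$ for $j\in\mathbb Z$ and is affine on the remaining intervals. Then $|h(t)-t|\le\delta$. Define
\[
H_c=f_c^{-1}\circ(h\times\dots\times h)\circ f_c,\qquad Q_c=f_c^{-1}\big((\delta\mathbb Z+\tfrac\delta2)^{m_c+1}\big).
\]
For every $x\in X$ there is an index $c$ with $H_c(y_c(x))\in Q_c$. Since $Q_c$ is countable, we can choose $b_c\in[0,\delta]\setminus\phi_c(Q_c)$. The continuous map
\[
x\mapsto\big(\phi_c(H_c(y_c(x)))-b_c\big)_{c=1}^k
\]
then has no zero on $X$. On the other hand, $H_c$ moves points by at most a fixed multiple of $\delta$. So this map converges uniformly to $(\phi_c\circ y_c)_c$ as $\delta\to0$, which contradicts the stability of the zero.
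\end{proof}

\begin{corollary}\label{corlocal}
Suppose that $\bar x\in X$ solves (\ref{eqB}) for $(\bar\alpha,\bar\beta)$, and that every neighbourhood of $\bar x$ contains an essential compact set. Let $U$ be a neighbourhood of $\bar x$. Then every neighbourhood of $(\bar\alpha,\bar\beta)$ contains a non-empty open set of parameters for which (\ref{eqB}) has a solution in $U$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thmopen} to an essential set close to $\bar x$ and to a small neighbourhood $O$ of $\bar\beta$. The resulting intercepts $\alpha_c=w_c(x)-\langle\beta_c,\pi_c(x)\rangle$ are close to $\bar\alpha_c$.
\end{proof}

\subsection{Alternative Existence Result}\label{alt}

For a single asset we can obtain a set of full measure. We show that, for almost every asset, the presence of a rank-deficient solution forces the presence of a solution of full rank. No regularity of the underlying set is needed. The key estimate uses the $L^2$ method from Kaufman's proof \cite{kaufman} of Marstrand's projection theorem.

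\begin{lemma}\label{lemproj}
Let $Y\subset\R^k\times(\R\setminus\{0\})^k$ be compact, and let $\Pi$ be its projection onto the first factor. For $y\in\R^k_{++}$ put
\[
E_y=\{\pi+t\,(y_sm_s)_{s=1}^k\,|\,(\pi,m)\in Y,\ t>0\}.
\]
Then $|\Pi\setminus E_y|=0$ for almost every $y$.
\end{lemma}
\begin{proof}
The set $\{(\xi,y)\,|\,\xi\in\Pi\setminus E_y\}$ is Borel, being a difference of $\sigma$-compact sets. Suppose that it has positive measure. By the theorems of Fubini and Lebesgue, there are a point $\xi_0$, a constant $C>1$ and a set $F\subseteq[1/C,C]^k$ with $|F|>0$ such that $\xi_0$ is a density point of $\Pi\setminus E_y$ for every $y\in F$. After a translation, $\xi_0=0$. We enlarge $C$ so that $1/C\le|m_s|\le C$ on $Y$. For $\pi\in\Pi$ let $m(\pi)$ be the lexicographically least $m$ with $(\pi,m)\in Y$. This is a Borel function.

For small $\rho>0$, the set $U=\{u\in[-1,1]^k\,|\,\rho u\in\Pi\}$ has measure at least $1$. For $y\in F$, let $\nu_y$ be the image of Lebesgue measure on $U\times[1,2]$ under
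\[
(u,t)\mapsto u+t\,(y_sm_s(\rho u))_s .
\]
It has mass at least $1$ and is carried by $N_y^\rho=Q\cap\rho^{-1}E_y$, where $Q$ is a cube independent of $\rho$ and $y$. By the density property,
\begin{equation}\label{small}
|N_y^\rho|\to0\quad\text{as }\rho\to0,\text{ for every }y\in F.
\end{equation}

Let $\nu_y^\varepsilon$ be the convolution of $\nu_y$ with the uniform density on $[0,\varepsilon]^k$. Then $\varepsilon^k\|\nu_y^\varepsilon\|_{L^2}^2$ is at most the measure of the set of $(u,t,u',t')\in(U\times[1,2])^2$ satisfying
\begin{equation}\label{close}
|u_s-u'_s+y_sD_s|\le\varepsilon\ \text{ for all }s,\qquad D_s=t\,m_s(\rho u)-t'm_s(\rho u').
\end{equation}
Fix $u,u',t'$ and put $d_s=|u_s-u'_s|+\varepsilon$. If (\ref{close}) holds for some $y\in F$, then $|D_s|\le Cd_s$ for all $s$. This confines $t$ to an interval of length at most
\[
2C^2\min_sd_s\le2C^2\prod_sd_s^{1/k}.
\]
For fixed $t$, the admissible values of $y_s$ form a set of length at most $6C\varepsilon/d_s$. This is trivial if $d_s\le3\varepsilon$. Otherwise (\ref{close}) forces $C|D_s|\ge d_s-2\varepsilon\ge d_s/3$, and the length is at most $2\varepsilon/|D_s|$. Consequently,
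\[
\int_F\|\nu_y^\varepsilon\|_{L^2}^2\,dy\le2C^2(6C)^k\int_{[-1,1]^{2k}}\prod_s|u_s-u'_s|^{\frac1k-1}\,du\,du'=:C_1<\infty ,
\]
where $C_1$ does not depend on $\varepsilon$ or $\rho$.

Put $g(y)=\liminf_j\|\nu_y^{1/j}\|_{L^2}^2$. By Fatou's lemma, $\int_Fg\le C_1$. If $g(y)<\infty$, weak compactness in $L^2$ shows that $\nu_y$ has a density of squared norm at most $g(y)$. The Cauchy--Schwarz inequality then gives $1\le g(y)|N_y^\rho|$. Therefore $\int_F|N_y^\rho|^{-1}dy\le C_1$ for all small $\rho$. By Fatou's lemma again, this contradicts (\ref{small}).
\end{proof}

\begin{theorem}\label{thmae}
Let $J=1$ and let $Z\subset\R^n_{++}\times\mathcal G$ be $\sigma$-compact. Put
\begin{align*}
\mathcal B&=\{A\in\mathcal A\,|\,V(p,A)=0\text{ for some }(p,L)\in Z\},\\
\mathcal E&=\{A\in\mathcal A\,|\,\spn V(p,A)=L\text{ for some }(p,L)\in Z\}.
\end{align*}
Then $|\mathcal B\setminus\mathcal E|=0$.
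\end{theorem}
\begin{proof}
Both sets are $\sigma$-compact, and the assertion passes to countable unions of sets $Z$. We may thus assume that $Z$ is compact and that the non-zero vectors of all lines $L$ occurring in $Z$ have the same support $T\subseteq\{1,\dots,S\}$.

Write $A=(A_s)_{s=1}^S$. Outside a null set, we can write for $s\in T$
\[
A_s=y_s^{-1}(-\xi_s,b_s),\qquad\xi_s\in\R,\quad y_s>0,\quad b_s\in\R^{\ell-1},\quad\|b_s\|=1.
\]
In these coordinates Lebesgue measure has the same null sets as the product measure. By Fubini's theorem, we may fix $b_s$ for $s\in T$ and $A_s$ for $s\notin T$. Write $p_s=p_{s1}(1,\tilde p_s)$ and $\pi_s=\langle\tilde p_s,b_s\rangle$, so that
\[
\langle p_s,A_s\rangle=p_{s1}(\pi_s-\xi_s)/y_s\qquad(s\in T).
\]
Let $Y$ consist of the pairs $\big((\pi_s)_{s\in T},(l_s/p_{s1})_{s\in T}\big)$, where $(p,L)\in Z$ satisfies $\langle p_s,A_s\rangle=0$ for $s\in\{1,\dots,S\}\setminus T$ and $l$ is a unit vector of $L$. This set is compact. In the notation of Lemma \ref{lemproj}, $A\in\mathcal B$ means $\xi\in\Pi$. If $\xi\in E_y$, then $V(p,A)=-tl$ for one of these $(p,L,l)$ and some $t>0$, so $A\in\mathcal E$. The lemma completes the proof.
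\end{proof}

\section{Applications}\label{appl}

\subsection{Application to Expected Utility Economies}

We consider the following assumptions, which imply (U).
\begin{itemize}
\item[(E1)] $u_i(x)=\sum_{s=0}^Sv_{is}(x_s)$ for every $i$, where each $v_{is}:\R^\ell_+\to\R$ is continuous, strictly concave and strictly increasing in each coordinate.
\item[(E2)] Each function $v_{1s}$ of consumer $1$ has at most one supergradient at every point of $\R^\ell_+$.
\end{itemize}
Condition (E1) allows heterogeneous beliefs and state-dependent tastes. Condition (E2) says that $v_{1s}$ is differentiable on $\R^\ell_{++}$ and has no supergradient on the boundary, which is an Inada-type condition.

\begin{theorem}\label{thmEU}
Assume (E1) and (E2), and let $1\le J\le S$. Then there is an open dense set of pairs $(e,A)\in(\R^n_{++})^I\times\mathcal A$ for which a Radner equilibrium exists.
\end{theorem}

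The proof modifies incomes and payoffs so that, whatever the spot prices, nobody wishes to change portfolio. It uses the classical Frisch demand, which holds the marginal utility of income fixed. By additivity, the modification in state $s$ depends only on the prices in that state. This is what allows us to apply Corollary \ref{corlocal}.

\begin{proof}
Let $\Omega$ be a non-empty open set of pairs $(e,A)$. It suffices to find a non-empty open subset of $\Omega$ on which an equilibrium exists. By Proposition \ref{proppseudo}(b)--(d), some $(\bar e,\bar A)\in\Omega$ has an equilibrium $(\bar p,\bar q,(\bar x_i,\bar\theta_i)_i)$ at which $V(\bar p,\bar A)$ has rank $J$. We may rescale $(\bar p_0,\bar q)$ and each $\bar p_s$ separately. From now on, all spot prices have the form $p_s=(1,\pi_s)$ with $\pi_s\in\R^{\ell-1}_{++}$.

Let $\bar r=\sum_i\bar e_i$, and let $\bar W$ be the matrix with rows $\bar W_0=-\bar q$ and $\bar W_s=V(\bar p,\bar A)_s$ for $s\ge1$. The plan $(0,0)$ satisfies all budget constraints strictly. Hence there are Kuhn--Tucker multipliers $\lambda_{is}$ such that
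\begin{equation}\label{KT}
\lambda_{is}\bar p_s\text{ is a supergradient of }v_{is}\text{ at }\bar x_{is},\qquad\sum_{s=0}^S\lambda_{is}\bar W_s=0.
\end{equation}
By strict monotonicity, all $\lambda_{is}$ are positive and all budget constraints bind.

\smallskip
\emph{Step 1: compensated incomes.} For $P\in\R^\ell$ near $\bar p_s$, let $\xi_{is}(P)$ maximize $v_{is}(x)-\lambda_{is}\langle P,x\rangle$ over $\R^\ell_+$. For $P=\bar p_s$, and hence for all nearby $P$, this function is larger at $\bar x_{is}$ than at any point at distance $1$ from $\bar x_{is}$. By strict concavity and Berge's theorem, $\xi_{is}$ is well defined and continuous near $\bar p_s$.

Adding two optimality inequalities gives $\langle P-P',\xi_{is}(P)-\xi_{is}(P')\rangle\le0$, with equality only if $\xi_{is}(P)=\xi_{is}(P')$. For $i=1$ the latter implies $P=P'$, by (E2). So $\Xi_s=\sum_i\xi_{is}-\bar r_s$ satisfies
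\begin{equation}\label{mono}
\Xi_s(\bar p_s)=0,\qquad\langle P-P',\Xi_s(P)-\Xi_s(P')\rangle<0\quad\text{for }P\ne P'.
\end{equation}
In particular, $\kappa\mapsto\langle p_s,\Xi_s(\kappa p_s)\rangle$ is strictly decreasing near $\kappa=1$. For $\pi_s$ near $\bar\pi_s$ it therefore has a unique zero $\kappa_s=\kappa_s(\pi_s)$ near $1$. This zero depends continuously on $\pi_s$, and $\kappa_s(\bar\pi_s)=1$. Define
\[
\hat x_{is}=\xi_{is}(\kappa_sp_s),\qquad\omega_{is}(\pi_s)=\langle p_s,\hat x_{is}\rangle,
\]
so that $\sum_i\omega_{is}(\pi_s)=\langle p_s,\bar r_s\rangle$. If $\pi_s\ne\bar\pi_s$, then (\ref{mono}) with $P=\kappa_sp_s$ and $P'=\bar p_s$ gives $\langle\bar p_s,\Xi_s(\kappa_sp_s)\rangle>0$. Hence
\begin{equation}\label{law}
\langle p_s-\bar p_s,\Xi_s(\kappa_sp_s)\rangle<0\quad\text{for }\pi_s\ne\bar\pi_s.
\end{equation}

\smallskip
\emph{Step 2: local variables.} Let $y=(\tau,\sigma,d,N)$ range over a small neighbourhood of $0$ in $\R^J\times\R^{(\ell-1)(S+1)}\times\R^{I(S+1)}\times\R^{S\times J}$. To $y$ we attach prices, incomes and payoffs by
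\begin{gather*}
\pi_s=\bar\pi_s+\sigma_s,\qquad w_{is}=\omega_{is}(\pi_s)+d_{is}\qquad(0\le s\le S),\\
W_0=\frac{\bar W_0+\tau}{\kappa_0(\pi_0)},\qquad W_s=\frac{\bar W_s}{\kappa_s(\pi_s)}+N_s\qquad(1\le s\le S).
\end{gather*}
Consumer $i$ maximizes $u_i(x)$ over all $(x,\eta)\in\R^n_+\times\R^J$ with
\begin{equation}\label{budget}
\langle p_s,x_s\rangle\le w_{is}+W_s\eta\qquad(0\le s\le S).
\end{equation}

If $\bar W\eta\ge0$, then $\bar W\eta=0$ by (\ref{KT}), and so $\eta=0$. By compactness, there is $\gamma>0$ with $\min_sW_s\eta\le-\gamma\|\eta\|$ for all $\eta$ and all small $y$. The feasible sets are thus uniformly bounded. At $y=0$ we have $w_{is}=\langle\bar p_s,\bar e_{is}\rangle+\bar W_s\bar\theta_i$, so $(0,-\bar\theta_i)$ satisfies (\ref{budget}) strictly for small $y$. Hence the feasible sets vary continuously. At an optimum all constraints bind, $x$ is unique by strict concavity, and $\eta$ is unique because $W$ has rank $J$. By Berge's theorem the optimum $(x_i(y),\eta_i(y))$ is continuous.

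Put $\Theta=\sum_i\eta_i$ and $R=\sum_ix_i-\bar r$. Let $R'$ be obtained from $R$ by deleting the first good at each $s$. Summing the budget equalities gives
\begin{equation}\label{walras}
R_{s1}+\langle\pi_s,R'_s\rangle=\sum_id_{is}+W_s\Theta\qquad(0\le s\le S).
\end{equation}

\smallskip
\emph{Step 3: two sign conditions.} Suppose that $d=0$ and $N=0$. By the definition of $\hat x_{is}$,
\[
v_{is}(x_{is})-v_{is}(\hat x_{is})\le\lambda_{is}\kappa_s\langle p_s,x_{is}-\hat x_{is}\rangle=\lambda_{is}\kappa_sW_s\eta_i,
\]
with equality only if $x_{is}=\hat x_{is}$. We sum over $s$ and use (\ref{KT}). Since $(\hat x_i,0)$ is feasible, we obtain
\[
0\le u_i(x_i)-u_i(\hat x_i)\le\lambda_{i0}\langle\tau,\eta_i\rangle .
\]
Thus $\langle\tau,\eta_i\rangle\ge0$, and equality implies $(x_i,\eta_i)=(\hat x_i,0)$. If equality holds for $i=1$, then (E2) shows that the Kuhn--Tucker multipliers of consumer $1$ in (\ref{budget}) are $\lambda_{1s}\kappa_s$. In that case $0=\sum_s\lambda_{1s}\kappa_sW_s=\lambda_{10}\tau$. We conclude that
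\begin{equation}\label{sign1}
\langle\tau,\Theta\rangle>0\quad\text{if }\tau\ne0,\ d=0,\ N=0.
\end{equation}
If $\tau=0$, then $(x_i,\eta_i)=(\hat x_i,0)$ for all $i$, and $R_s=\Xi_s(\kappa_sp_s)$. By (\ref{law}),
\begin{equation}\label{sign2}
\langle\sigma,-R'\rangle>0\quad\text{if }\sigma\ne0,\ \tau=0,\ d=0,\ N=0.
\end{equation}
In particular, at $y=0$ we have $x_i=\bar x_i$ and $\Theta=0$.

\smallskip
\emph{Step 4: a stable zero.} Fix a small $\delta>0$. By compactness, there is $\delta'\in(0,\delta]$ such that the inequality in (\ref{sign2}) holds when $\|\sigma\|=\delta$, $\|\tau\|\le\delta'$ and $(d,N)=0$. Next choose $\delta''\in(0,\delta]$ so small that, on
\[
D=\{\|\tau\|\le\delta'\}\times\{\|\sigma\|\le\delta\}\times\{\|(d,N)\|\le\delta''\},
\]
the inequality in (\ref{sign1}) holds when $\|\tau\|=\delta'$ and that in (\ref{sign2}) holds when $\|\sigma\|=\delta$. Then Lemma \ref{lemMir} applies to $(\Theta,-R',(d,N))$.

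Let $X=\{y\,|\,\Theta(y)=0\}$. By part (b) of that lemma, $(-R',d,N)$ has a stable zero on $X\cap D$. By (\ref{walras}), on $X$ this map is obtained from
\[
\phi=\big(R,(d_{is})_{i\ge2,\,s\ge0},N\big)
\]
through multiplication by an invertible matrix depending continuously on $y$. Hence $\phi$ has a stable zero on $X\cap D$.

\smallskip
\emph{Step 5: return to the true economy.} Consider the following equations for $y\in X$, with parameters $r\in\R^n$, $A\in\mathcal A$, $f_{is}\in\R^\ell$ and $b_i\in\R^J$:
\begin{equation}\label{system}
\begin{aligned}
\textstyle\sum_ix_i(y)&=r,\\
w_{i0}&=\langle p_0,f_{i0}\rangle+W_0b_i&&(i\ge2),\\
w_{is}&=\langle p_s,f_{is}\rangle&&(i\ge2,\ s\ge1),\\
W_{sj}&=\langle p_s,A_{sj}\rangle&&(s\ge1,\ 1\le j\le J).
\end{aligned}
\end{equation}
Since $p_s=(1,\pi_s)$ and each scalar parameter occurs in exactly one equation, this is a system of the form (\ref{eqB}). The $n$ equations in the first line have no slopes. In the second line the slopes multiply $(\pi_0,W_0)$, and in the last two lines they multiply $\pi_s$.

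The components of $\phi$ are the coordinates of $\sum_ix_i-\bar r$ and the functions $w_{is}-\omega_{is}(\pi_s)$ and $W_{sj}-\bar W_{sj}/\kappa_s(\pi_s)$. Each involves only the variables of the corresponding equation. So the sets $X\cap D$ are essential, and they shrink to $0$ with $\delta$. Moreover, $y=0$ solves (\ref{system}) for
\begin{equation}\label{base}
r=\bar r,\quad A=\bar A,\quad b_i=\bar\theta_i,\quad f_{i0}=\bar e_{i0},\quad f_{is}=\bar e_{is}+\sum_j\bar\theta_{ij}\bar A_{sj}.
\end{equation}
By Corollary \ref{corlocal}, there is a non-empty open set $\Gamma$ of parameters, as close to (\ref{base}) as we wish, for which (\ref{system}) has a solution in $X$.

To the parameters we assign the endowments
\[
e_{i0}=f_{i0},\qquad e_{is}=f_{is}-\sum_jb_{ij}A_{sj}\quad(i\ge2,\ s\ge1),\qquad e_1=r-\sum_{i\ge2}e_i.
\]
The map $(r,A,f,b)\mapsto(e,A,b)$ is a homeomorphism. Hence $(r,A,f,b)\mapsto(e,A)$ is continuous and open, and it sends (\ref{base}) to $(\bar e,\bar A)$. We may therefore assume that the image of $\Gamma$ is an open subset of $\Omega$.

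Finally, let $y\in X$ solve (\ref{system}) for parameters in $\Gamma$, and put $b_1=-\sum_{i\ge2}b_i$. For $i\ge2$ and all $s$ we have
\[
w_{is}=\langle p_s,e_{is}\rangle+W_sb_i.
\]
The same holds for $i=1$, because $\Theta=0$ gives $\sum_iw_{is}=\langle p_s,r_s\rangle$. With $q=-W_0$, condition (\ref{budget}) thus says exactly that $(x,b_i+\eta)\in M_i(p,q)$. The plans $(x_i,b_i+\eta_i)$ are optimal and clear all markets, so $(e,A)$ has a Radner equilibrium.
\end{proof}

\begin{example}
Let $(t_k)_{k\ge1}$ enumerate the positive rationals, and put
\[
g(t)=\sqrt{1+t}+\sum_k2^{-k}\min\{t,t_k\}.
\]
Take $v_{1s}(x)=\sum_l\sqrt{x_l}$ and $v_{is}(x)=\rho_{is}\sum_lg(x_l)$ for $i\ge2$, where $\rho_{is}>0$. Theorem \ref{thmEU} applies. The utilities of the consumers $i\ge2$ are not differentiable on any non-empty open set, so the smoothness assumptions of \cite{DS} fail even locally.
\end{example}

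\subsection{Application to Economies with Quasiconcave Utilities}

We now drop additivity and concavity. In the first result the number of assets is still arbitrary, but finitely many preference parameters of one consumer are allowed to vary.

\begin{theorem}\label{thmCES}
Let $1\le J\le S$. Suppose that $u_2,\dots,u_I$ satisfy (U) and are strictly quasiconcave, and fix any $e_2,\dots,e_I\in\R^n_{++}$. Let $u_1(x)=\sum_{k=1}^n\sqrt{c_kx_k}$. Then a Radner equilibrium exists for an open dense set of triples $(c,e_1,A)\in\R^n_{++}\times\R^n_{++}\times\mathcal A$.
\end{theorem}
\begin{proof}
The demand of consumer $1$ at prices $p$ is the multiple of $(c_kp_k^{-2})_k$ that exhausts the budget. By Proposition \ref{proppseudo}(b) and (d), every non-empty open set of triples contains some $(\bar c,\bar e_1,\bar A)$ for which there is $\bar p$ such that $\bar W=V(\bar p,\bar A)$ has rank $J$ and $0\in\zeta(\bar p,\spn\bar W)$. We rescale $\bar p$ so that the demand of consumer $1$ is exactly $(\bar c_k\bar p_k^{-2})_k$.

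Let $X$ be the set of $(p,W)\in\R^n_{++}\times\R^{S\times J}$ with $W$ of rank $J$. By strict quasiconcavity and Proposition \ref{proppseudo}(a), $z(p,W)=\sum_{i\ge2}\zeta_i(p,\spn W)$ is a continuous function on $X$. Consider the system
\begin{equation}\label{system2}
z_k(p,W)=e_{1k}-c_kp_k^{-2},\qquad W_{sj}/p_{s1}=\langle p_s/p_{s1},A_{sj}\rangle ,
\end{equation}
where $1\le k\le n$, $1\le s\le S$ and $1\le j\le J$. It has the form (\ref{eqB}) with parameters $(c,e_1,A)$, and $(\bar p,\bar W)$ solves it for $(\bar c,\bar e_1,\bar A)$.

The functions $p_k^{-2}-\bar p_k^{-2}$ and $W_{sj}/p_{s1}-\bar W_{sj}/\bar p_{s1}$ are local coordinates on $X$, and each involves only the variables of the corresponding equation. By Lemma \ref{lemMir}(a), applied to the identity, small closed balls in these coordinates are essential. Corollary \ref{corlocal} gives a non-empty open set of triples, arbitrarily close to $(\bar c,\bar e_1,\bar A)$, for which (\ref{system2}) is solvable.

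At a solution, Walras' law for $z$ shows that $(c_kp_k^{-2})_k$ has the same value as $e_1$. It is therefore the demand of consumer $1$. Hence $0\in\zeta(p,\spn W)$ and $W=V(p,A)$, and Proposition \ref{proppseudo}(c) gives an equilibrium.
\end{proof}

If there is one asset or one missing asset, then (U) alone is sufficient, and only the assets have to vary.

\begin{theorem}\label{thmQC}
Assume (U), and fix any $e\in(\R^n_{++})^I$.
\begin{itemize}
\item[(a)] If $J=1$, a Radner equilibrium exists for almost every $A\in\mathcal A$.
\item[(b)] If $J=S-1$, a Radner equilibrium exists for an open dense set of $A\in\mathcal A$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Apply Theorem \ref{thmae} to $Z(e)$. By Proposition \ref{proppseudo}(b) we have $\mathcal B\cup\mathcal E=\mathcal A$, so $\mathcal E$ has full measure. By Proposition \ref{proppseudo}(c), every $A\in\mathcal E$ has an equilibrium.

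(b) Let $\tilde Z$ be the compact set of pairs $(p,\nu)$ such that $\nu\in\R^S$ is a unit vector and $(p,\nu^\perp)\in Z(e)$. Let $\Sigma$ be the unit sphere of $\R^{S\ell}$, and let $y(p,\nu)\in\Sigma$ be the normalization of $(\nu_sp_s)_{s=1}^S$. Writing $A_j=(A_{sj})_{s=1}^S$, we have
\[
\spn V(p,A)\subseteq\nu^\perp\iff\langle y(p,\nu),A_j\rangle=0\ \text{ for all }j.
\]
For every odd continuous $F:\Sigma\to\R^J$, the map $F\circ y$ has a zero on $\tilde Z$. This follows from Proposition \ref{proppseudo}(b) with $\Psi(p,\nu^\perp)=\nu\,F(y(p,\nu))^{\top}$, which does not depend on the sign of $\nu$.

Call a compact set $K\subseteq\tilde Z$ \emph{removable} if $y(K)$ is disjoint from $-y(K)$ and no continuous map $y(K)\to\R^J$ has a stable zero. In that case every odd continuous $F$ can be uniformly approximated by odd continuous maps having no zero on $y(K)$. Indeed, we perturb $F$ on $y(K)$, define the perturbation on $-y(K)$ by oddness, extend it to $\Sigma$ by Tietze's theorem and take its odd part.

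Fix $A\in\mathcal A$, put $F_0(y)=(\langle y,A_j\rangle)_j$, and let $Z_0$ be the zero set of $F_0\circ y$ in $\tilde Z$. Suppose that every point of $Z_0$ has a removable neighbourhood. The interiors of finitely many of them cover $Z_0$, and $\|F_0\circ y\|$ has a positive lower bound outside their union. We treat these neighbourhoods one at a time, taking each perturbation small enough to preserve the non-vanishing already achieved. This produces an odd $F$ such that $F\circ y$ has no zero, which is impossible. Hence some $(\bar p,\bar\nu)\in Z_0$ has no removable neighbourhood.

By Proposition \ref{proppseudo}(d), choose $\bar A$ arbitrarily close to $A$ with $\spn V(\bar p,\bar A)=\bar\nu^\perp$. Choose an index $k$ with $y_k(\bar p,\bar\nu)\ne0$, and a small compact neighbourhood $K$ of $(\bar p,\bar\nu)$ on which $y_k$ is non-zero and of constant sign. Then some continuous $\phi:y(K)\to\R^J$ has a stable zero. On $X=y(K)$ consider the equations
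\[
0=\langle y/y_k,A'_j\rangle\qquad(1\le j\le J).
\]
They have the form (\ref{eqB}) with $w_j=0$, the intercept being the $k$-th coordinate of $A'_j$. The variables of each equation determine $y\in X$ continuously, so $X$ is essential.

Apply Theorem \ref{thmopen} with slopes close to those of $\bar A$. Since $K$ is small, the intercepts are also close to those of $\bar A$. We obtain a non-empty open set of $A'$ close to $\bar A$, each of which admits $(p,\nu)\in K$ with $\spn V(p,A')\subseteq\nu^\perp$. The matrix $V(p,A')$ is close to $V(\bar p,\bar A)$, so it has rank $J$. Proposition \ref{proppseudo}(c) gives an equilibrium for $A'$.
\end{proof}

The next example shows that Theorem \ref{thmQC} cannot be proved by showing that, generically, all pseudo-equilibria have full rank.

\begin{example}\label{exkink}
Let $J=1$, and let every consumer have $e_i=\mathbf 1$ and $u_i(x)=\min_kx_k+\sum_kx_k$. Every $p\in\Delta$ near $\mathbf 1/n$ is a positive multiple of a supergradient of $u_i$ at $\mathbf 1$. Hence $(p,L)\in Z(e)$ for all such $p$ and all $L$. If each $A_s$ is close to $(1,-1,0,\dots,0)$, one of these prices satisfies $V(p,A)=0$. So rank-deficient pseudo-equilibria exist for an open set of assets.
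\end{example}

\begin{remark}
\begin{itemize}
\item[(i)] For $J=S$, generic existence under (U) is immediate, as in the theory of potentially complete markets \cite{MS}. One fixes $p$ with $(p,\R^S)\in Z(e)$ and takes any $A$ with $\det V(p,A)\ne0$. Together with Theorem \ref{thmQC}, this covers all values of $J$ when $S\le3$.
\item[(ii)] Two questions are left open. We do not prove generic existence under (U) alone when $1<J<S-1$. Nor do we prove that the open dense sets obtained above have full measure, as the set in \cite{DS} does for smooth preferences.
\end{itemize}
\end{remark}

\end{document}
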